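# Lower Bounds for Residuals of the Linear Complementarity Problem Computed with Few Rounds of Sign Tests

Claude

*Autonomous unpublished manuscript*

**Abstract**

Unconditional lower bounds are given on the accuracy of residuals for the linear complementarity problem. The residuals considered may depend arbitrarily on the matrix. They are evaluated by $D$ rounds of at most $S$ sign tests of polynomials of degree at most $d$, followed by a cancellation-free combination of such polynomials. Let $W=(3Sd)^{D+3}$, and let the order of the problem be at least a constant multiple of $\log W$. For a certain symmetric indefinite matrix, every such global error bound grows linearly along a sequence of points at bounded distance from the solution set. For certain symmetric positive definite matrices with condition number $\kappa$, the ratio of the upper to the lower error bound constant is at least $\kappa/W^{O(1)}$ in the Euclidean norm and $\sqrt\kappa/W^{O(1)}$ in every norm. Without symmetry it is at least $\kappa/W^{O(1)}$ in every norm. The scaled natural residual attains these powers of $\kappa$. In the same model, the dependence on $\kappa$ of Hoffman's bound and of the Peaceman–Rachford contraction factor is optimal.

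## 1 Introduction

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem LCP$(M,q)$ [CoPS92] asks for an $x$ with

$$w:=Mx+q\ge0,\qquad x\ge0,\qquad x^Tw=0. \tag{1}$$

Its solution set is written $\bar X(q)$. The distance to this set is usually estimated by means of the residuals

$$r(x):=\|\min\{x,w\}\|,\qquad s(x):=\|(-w,\,-x,\,x^Tw)_+\|. \tag{2}$$

For a solvable problem, $r$ is a local error bound ([Rob81], [LuT92]). Mangasarian and Ren [MaR93] showed that $r$ is a global error bound for $R_0$-matrices and that $r+s$ is one for positive semidefinite matrices. They proposed $r+s$ as a candidate for the best residual.

Two defects remained. For an arbitrary matrix they obtained a global bound only after multiplying by $1+\|x\|$, a factor that grows whether or not the distance does. And even for a positive definite matrix, where $r$ bounds the distance from both sides [Pang87], the two constants can differ by a factor of the order of the condition number $\kappa$. For linear equations, multiplying the residual by $M^{-1}$ removes this second defect. Work on the constants for $r$ ([MaPa90], [ChX06]) leaves open whether some other residual avoids either defect for the LCP.

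We show that neither can be avoided in a large class of residuals. The class allows unlimited preprocessing of $M$ and unlimited linear algebra with the results. It limits the number $D$ of successive rounds of sign tests, the number $S$ of tests in a round, and the degree $d$. Put $W=(3Sd)^{D+3}$, and let $n$ be at least a constant multiple of $\log W$. When $S$ and $d$ are polynomial in $n$, this permits on the order of $n/\log n$ rounds. For suitable matrices of order $n$ we prove the following.

1. The factor $1+\|x\|$ cannot be replaced by one of slower growth, even for symmetric $M$ (Theorem 2.1).
2. For positive definite $M$, no residual improves on the scaled natural residual by more than a factor $W^{O(1)}$, which is independent of $\kappa$. This remains true when the norm of the error may be chosen to suit $M$ (Theorems 2.2 and 3.1).
3. No iteration of this type contracts the error, in any fixed norm, by a factor smaller than $1-W^{O(1)}/\sqrt\kappa$ in the symmetric case, or $1-W^{O(1)}/\kappa$ in general (Theorem 3.2).

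No complexity assumption is used. Within the model, the restriction on $n$ and the loss of a power of $W$ are both necessary (Theorem 3.3).

The classical lower bounds for optimization [NeY83] give an algorithm only oracle access to the data, and the tightness results of [GiB17] and [Gis17] concern one splitting method. Here the whole matrix is known and the method is not prescribed. Counting the pieces that a shallow computation can produce along a curve is an idea of Mulmuley [Mul99], used for neural networks by Telgarsky [Tel16]. Small linear systems whose projections have exponentially many edges appear in [Mur80] and [BeN01]. Our system uses Yarotsky's approximation of a parabola by tent maps [Yar17]. The encoding of subset sums in an LCP goes back to Chung [Chu89]. What we add is a way to turn such oscillation into an error gap of the full size $\kappa$ or $\|x\|$, and an argument that handles all norms at once.

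Throughout, $\|\cdot\|$ is the Euclidean norm, and $\nu$ denotes a general norm. The operations $\min$, $|\cdot|$ and $(\cdot)_+$ act componentwise, $\mathbf 1$ is a vector of ones, and $P_X$ is the orthogonal projector onto a subspace $X$. A matrix, symmetric or not, is positive definite if $\mu:=\min_{\|x\|=1}x^TMx>0$. Its condition number is then $\kappa=\|M\|/\mu$. The letter $C$ denotes a positive absolute constant that may change between occurrences.

## 2 New Lower Bounds for Residuals of the LCP

For fixed $M$, a residual is regarded as a nonnegative function $e(x,q)$. We first specify how it may be evaluated.

**Definition 2.1** *Let $D\ge0$ and $S,d\ge1$ be integers.*

1. *A **test scheme** of type $(D,S,d)$ is a rooted tree of height at most $D$. Each internal node carries at most $S$ real polynomials of degree at most $d$ and has one child for each vector of their signs. A point thus determines a path to a leaf.*

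2. *A nonnegative function $e$ has **type** $(D,S,d)$ if, on the points reaching any given leaf of such a scheme,*
$$e=\Phi(|f_1|,\dots,|f_S|).$$
*Here the $f_i$ are polynomials of degree at most $d$, and $\Phi$ satisfies, on its domain,*
$$\Phi(a)\le\theta^d\,\Phi(b)\quad\text{whenever }\theta\ge1\text{ and }\theta^{-1}b\le a\le\theta b. \tag{3}$$
*Both $\Phi$ and the $f_i$ may depend on the leaf.*

3. *Such a function has **complexity** at most $W$ if $(3Sd)^{D+3}\le W$.*

The tree, the coefficients and the functions $\Phi$ may depend on $M$ in any way. An affine substitution in the variables does not change the type. Note that always $W\ge27$.

**Remark 2.1** Condition (3) admits sums, products, quotients, maxima, minima, roots and monotonic norms of nonnegative quantities. With monotonic norms, all the residuals compared in [MaR93] have type $(1,3n+1,2)$, including $r+s$, $s+s^{1/2}$ and $(1+\|x\|)r$.

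Consider also an iteration whose step is one projection onto the orthant or one choice of an active set, together with any linear solves determined by $M$ and that set. The step is linear once $n$ signs are known. Hence $D$ steps followed by an evaluation of $r$ have type $(D+1,n,1)$. This covers projected Jacobi, Peaceman–Rachford and active-set Newton steps, with any constant preconditioning matrices.

Our theorems do not cover computations with about $n$ successive tests, such as a projected Gauss–Seidel sweep. Nor do they cover general expressions in which square roots are subtracted.

For a positive integer $N$, put $t_k=k/N$. We call $[t_{k-1},t_k]$, $1\le k\le N$, the $k$-th **cell**, and write $\bar t_k$ for its midpoint.

**Lemma 2.1** *Let $e$ have complexity at most $W$, and let $\chi(t)$ be a polynomial curve of degree at most two. On all but at most $W$ cells,*

$$e(\chi(t))\le2\,e(\chi(t'))\quad\text{for all }t,t'\text{ in the cell}. \tag{4}$$

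**Proof.** Suppose that $\chi(t)$ reaches the same node for all $t$ in an open interval. Along $\chi$, each polynomial at this node either vanishes identically or has at most $2d$ zeros. These zeros cut the interval into at most $2Sd+1\le3Sd$ open intervals, on each of which the same child is reached.

Starting from $(0,1)$, we obtain at most $(3Sd)^D$ intervals, each belonging to one leaf. Cut each once more at the real parts of the complex zeros of those $f_i\circ\chi$ that are not identically zero. This leaves $P\le(3Sd)^{D+1}$ open intervals.

At most $P(6d^2+1)\le W$ cells are at distance less than $3d^2/N$ from an endpoint of these intervals. Any other cell lies in one interval and is at distance at least $3d^2/N$ from all the relevant complex zeros. On such a cell, every nonzero $f_i\circ\chi$ satisfies

$$\left|\frac{(f_i\circ\chi)'}{f_i\circ\chi}\right|\le2d\cdot\frac N{3d^2}.$$

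Thus $|f_i\circ\chi|$ varies by a factor at most $\exp(2/(3d))$. By (3), $e\circ\chi$ varies by a factor at most $\exp(2/3)<2$. **Q.E.D.**

We begin with the indefinite case. Theorems 3.1 and 3.2 of [MaR93] show that, for each solvable LCP, there are $\tau,\tau'>0$ such that

$$\operatorname{dist}(x,\bar X(q))\le\tau(1+\|x\|)r(x)\le\tau'(1+\|x\|)\operatorname{dist}(x,\bar X(q)). \tag{5}$$

The overestimate on the right cannot be avoided.

**Theorem 2.1** *For each $n\ge5$ there is a symmetric integer matrix $M$ of order $n$ with the following property. Let $e$ have complexity at most $W<2^{n-4}$. Suppose that for each $q$ with $\bar X(q)\ne\emptyset$ there is a $\tau(q)>0$ such that*

$$\operatorname{dist}(x,\bar X(q))\le\tau(q)\,e(x,q)\quad\text{for all }x.$$

*Then there are a $q$, a $c>0$ and points $x^j$ with $\|x^j\|\to\infty$ such that*

$$\operatorname{dist}(x^j,\bar X(q))\le\sqrt n,\qquad e(x^j,q)\ge c\|x^j\|.$$

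**Proof.** Let $m=n-4$, $N=2^m$ and $a=(2,4,\dots,2^m)$. Write $x=(x_1,x_2,y,\lambda_1,\lambda_2)$ with $y\in\mathbb R^m$. For $0\le\theta\le2N$, define $M$ and $q(\theta)$ by

$$\begin{aligned}
w_1&=x_2,\\
w_2&=x_1-x_2+\lambda_1+\lambda_2+2N,\\
w_y&=\mathbf 1-y+(\lambda_1-\lambda_2)a,\\
w_{\lambda_1}&=x_2+a^Ty-\lambda_1-\theta,\\
w_{\lambda_2}&=x_2-a^Ty-\lambda_2+\theta .
\end{aligned}$$

The matrix is symmetric, and $(0,2N,0,0,0)$ is a solution for every such $\theta$.

Suppose that a solution has $x_1>0$. Then $x_2=0$. Adding the last two rows gives $\lambda_1=\lambda_2=0$, and then $a^Ty=\theta$. Complementarity gives $y\in\{0,1\}^m$, so $\theta$ is even. Therefore, for $R>0$ and $x^R=(R,0,0,0,0)$,

$$\operatorname{dist}(x^R,\bar X(q(\theta)))\ge R\quad\text{if }\theta\text{ is odd}. \tag{6}$$

If $\theta\le2N-2$ is even, then $\theta=a^Ty$ for some $y\in\{0,1\}^m$. The point $(R,0,y,0,0)$ is a solution, so the distance is at most $\sqrt m$.

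For each positive integer $R$, apply Lemma 2.1 to $\chi(t)=(x^R,q(2Nt))$. Since $N>W$, some cell satisfies (4). One cell, say the $k$-th, does so for infinitely many $R$. For these $R$, (6) gives

$$e(x^R,q(2k-2))\ge\tfrac12\,e(x^R,q(2k-1))\ge\frac{R}{2\tau(q(2k-1))}.$$

Take $q=q(2k-2)$. **Q.E.D.**

**Remark 2.2** At $x^R$, the residual $\|(-w,-x)_+\|+\sum_i|x_iw_i|$ equals $\theta$. By (6), this residual plus its square root is not a global error bound for symmetric matrices, a possibility left open in Section 3 of [MaR93].

We turn to positive definite matrices. There is now a unique solution $\bar x(q)$, and we call $\delta=\bar x(q)-x$ the **error**. We often describe $(x,q)$ by the pair $(x,w)$. The error of that pair is characterized by

$$x+\delta\ge0,\qquad w+M\delta\ge0,\qquad(x+\delta)^T(w+M\delta)=0. \tag{7}$$

**Definition 2.2** *The **distortion** of $e$ in a norm $\nu$ is the infimum of $\tau_2/\tau_1$ over all $\tau_1,\tau_2>0$ such that*

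$$\tau_1e(x,q)\le\nu(\bar x(q)-x)\le\tau_2e(x,q)\quad\text{for all }x,q.$$

*It is infinite if there are no such constants.*

Our hard matrices have the form $\kappa^{-1}P_U+P_V$, where $U=V^\perp$. The component of the error in $U$ will be large or small according as a point lies outside or inside a polygon with exponentially many edges. A parabola will cross the boundary of this polygon too often for the tests to follow.

Fix $m\ge3$ and $N=2^m$. For $y=(y_*,y_0,\dots,y_m)$, define $By\in\mathbb R^{2m+3}$ by

$$By=\Big(y_*,\ \ y_0,\ \ y_0-\sum_{l=1}^m4^{-l}y_l,\ \ \big(2y_{l-1}-y_l,\ \ 2y_*-2y_{l-1}-y_l\big)_{l=1}^m\Big). \tag{8}$$

Let $H$ index the first three coordinates and $J$ the remaining $m$ pairs. The matrix $B$ is injective. Let $V$ be its range and let $U=V^\perp$.

On $[0,1]$, put $g_0(t)=t$ and $g_l=\min\{2g_{l-1},2-2g_{l-1}\}$, and set

$$v(t)=B(1,g_0(t),\dots,g_m(t)).$$

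Each $g_l$ is affine on each cell, and $g_m$ maps each cell onto $[0,1]$. On a given cell, put $\beta_l=1$ if $g_l=2g_{l-1}$, and $\beta_l=-1$ otherwise. The $N$ cells give each pattern $\beta\in\{\pm1\}^m$ exactly once.

For the $k$-th cell, let $Z_k\subset J$ contain the first coordinate of pair $l$ if $\beta_l=1$, and the second if $\beta_l=-1$. Define

$$\lambda_m=4^{-m},\qquad\lambda_l=4^{-l}+2\beta_{l+1}\lambda_{l+1}\quad(1\le l<m). \tag{9}$$

Downward induction gives $0<\lambda_l<2\cdot4^{-l}$. Let $u^k$ equal $\lambda_l$ on the element of $Z_k$ in pair $l$, vanish on the rest of $J$, and have

$$u^k_H=(-t_{k-1}t_k,\ t_{k-1}+t_k,\ -1)=\Big(\frac1{4N^2}-\bar t_k^{\,2},\ 2\bar t_k,\ -1\Big). \tag{10}$$

**Lemma 2.2** *The following statements hold.*

(a) *$v_J(t)\ge0$, $\ v_H(t_k)=(1,t_k,t_k^2)$ and $v_H(\bar t_k)=(1,\bar t_k,\bar t_k^{\,2}+\frac1{4N^2})$. The zero set of $v_J(\bar t_k)$ is $Z_k$. For $0<k<N$, the zero set of $v_J(t_k)$ is $Z_k\cup Z_{k+1}$.*

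(b) *The vectors of $U$ that vanish on $J\setminus Z_k$ are exactly the multiples of $u^k$. For $0<k<N$, the vectors of $V$ that vanish on $Z_k\cup Z_{k+1}$ are exactly the multiples of $v(t_k)$.*

(c) *There is an absolute constant $C_1>0$ with the following property. For $X=U$ or $X=V$, any index set $E$ and any $z\in X$, some $z'\in X$ satisfies $z'_E=z_E$ and $\|z'\|\le N^{C_1}\|z_E\|$.*

**Proof.** (a) In pair $l$ of $v(t)$, one coordinate is zero and the other is $|4g_{l-1}(t)-2|$. Both vanish exactly where $g_{l-1}=1/2$. Such a point is not interior to a cell, and $\beta_l$ changes there. This gives the assertions on $v_J$.

With $\psi(y)=y(1-y)$ we have $4\psi(g_{l-1})=g_l+\psi(g_l)$. Iterating this identity shows that the third coordinate of $v(t)$ is $t^2+N^{-2}\psi(g_m(t))$. The value of $g_m$ is $0$ or $1$ at $t_k$, and $1/2$ at $\bar t_k$.

(b) By (9), the coefficients of $y_1,\dots,y_m$ in $(u^k)^TBy$ vanish. The remaining linear form in $(y_*,y_0)$ vanishes at $(1,t_{k-1})$ and $(1,t_k)$, by (a) and (10). Hence $u^k\in U$.

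The first two coordinates of $By$, together with those in $Z_k$, can be prescribed freely and determine $y$. So the restriction of $V$ to $H\cup Z_k$ is a hyperplane in $\mathbb R^{m+3}$. The vectors of $U$ supported on $H\cup Z_k$ form its orthogonal complement, which is a line.

For the same reason, the vectors of $V$ vanishing on $Z_k$ form a plane. This plane contains $v(t_k)$, which vanishes on $Z_{k+1}$, and $v(\bar t_k)$, which does not. This proves the second assertion.

(c) Each maximal minor of $B$ is an integer multiple of $4^{-m}$. By Hadamard's inequality its absolute value is at most $4^{m+2}$.

Call a set of coordinates a basis for $X$ if they can be prescribed freely and determine a vector of $X$. The bases for $V$ are the row bases of $B$, and the bases for $U$ are their complements. By Cramer's rule, the other coordinates are in both cases linear combinations of the basic ones, with coefficients that are ratios of maximal minors up to sign.

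Choose a maximal subset of $E$ that is independent on $X$, and extend it to a basis. Let $z'$ agree with $z$ on that subset and vanish on the added coordinates. **Q.E.D.**

The entries of $u^k$, $v(t_k)$ and $v(\bar t_k)$ are integer multiples of $1/(4N^2)$ and have absolute value at most $2$.

To treat all norms, we use the construction both as it stands and with $U$ and $V$ interchanged. Let $(X,Y)$ be $(V,U)$ or $(U,V)$. We say that $p\in\mathbb R^3$ is **balanced** by $(z,h)\in X\times Y$ if

$$(z+h)_H=p,\qquad h_J\ge0,\qquad(z+h)_J\ge0,\qquad h_J^T(z+h)_J=0. \tag{11}$$

**Lemma 2.3** *There is an absolute constant $C_2$ such that the following holds with $\Gamma=N^{C_2}$. For each choice of $(X,Y)$ there is a quadratic curve $p(t)$ with this property. Let $\nu$ be any norm and put $a=\max\{\nu(h):h\in Y,\ \|h\|=1\}$. Then at least $N/4$ cells contain points $t',t''$ such that*

1. *$p(t')$ is balanced by some $(z',0)$ with $\|z'\|\le\Gamma$;*
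2. *$p(t'')$ is balanced by some $(z'',h)$ with $\|z''\|\le\Gamma$, $\|h\|\le1$ and $\nu(h)\ge a/\Gamma$.*

*When $(X,Y)=(V,U)$, we may also require that $z'_J\ge\mathbf 1/\Gamma$ and that $h$ is a positive multiple of some $u^k$.*

**Proof.** Put $\eta=N^{-C_1-3}$, so that $\eta\le1/(8N^2)$. Define

$$p(t)=\Big(1,\ t,\ t^2+\frac1{4N^2}-\eta\Big)\ \text{ if }X=V,\qquad p(t)=(\eta-t^2,\ 2t,\ -1)\ \text{ if }X=U.$$

**Step 1: the points $t'$.** If $X=V$, take $t'=t_k$. The vector $v^+=B(0,0,-3,-3^2,\dots,-3^m)$ has $v^+_J\ge\mathbf 1$ and $v^+_H=(0,0,\omega)$, where $3/4\le\omega<3$. Put

$$z'=v(t_k)+\omega^{-1}\Big(\frac1{4N^2}-\eta\Big)v^+.$$

Then $z'_H=p(t_k)$ and $z'_J\ge\mathbf 1/(24N^2)$.

If $X=U$, take $t'=\bar t_k$ with $1<k<N$. By (10), $p(\bar t_k)$ lies on the segment between $u^k_H$ and $\frac12(u^{k-1}+u^{k+1})_H$. Let $z'$ be the corresponding convex combination of $u^{k-1},u^k,u^{k+1}$. In both cases $\|z'\|\le N^C$.

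**Step 2: the points $t''$.** Choose

$$\begin{array}{lllll}
t''=\bar t_k,&z^0=v(\bar t_k),&h^0=u^k,&\pi=(0,0,-1,0,\dots,0)&\text{if }X=V,\\
t''=t_k,&z^0=\frac12(u^k+u^{k+1}),&h^0=v(t_k),&\pi=(1,0,0,0,\dots,0)&\text{if }X=U,
\end{array}$$

with $0<k<N$ in the second case. Then $p(t'')=(z^0+\eta\pi)_H$ and $\pi^Th^0=1$.

Let $E=H\cup\{j\in J:h^0_j>0\}$. By Lemma 2.2(a), $z^0$ vanishes on $E\cap J$, and $z^0_j\ge1/(8N^2)$ for $j\notin E$. By Lemma 2.2(b), the restriction of $X$ to $E$ is the orthogonal complement of $h^0_E$.

Put $h=\eta h^0/\|h^0\|^2$. The vector $\eta\pi-h$ is supported on $E$, is orthogonal to $h^0$, and has norm at most $\eta$. By Lemma 2.2(c), it agrees on $E$ with some $z^1\in X$ satisfying

$$\|z^1\|\le N^{-3}\le1/(8N^2).$$

Let $z''=z^0+z^1$. Then $z''+h$ equals $p(t'')$ on $H$, vanishes on $E\cap J$, and is nonnegative off $E$. Thus (11) holds. Also $\|z''\|\le N^C$, $\|h\|\le1$ and $\nu(h)\ge N^{-C}\nu(h^0)$.

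**Step 3: the size of $\nu(h^0)$.** By the Hahn–Banach theorem there is a $\phi\in Y$ with $\|\phi\|\ge a$ and $|\phi^Ty|\le\nu(y)$ for all $y\in Y$. It remains to find $N/4$ cells, among those allowed in Steps 1 and 2, for which $|\phi^Th^0|\ge N^{-C}\|\phi\|$.

**Case 1.** $Y=V$. With $\omega=B^T\phi$,

$$\phi^Tv(t)=\omega_*+\sum_{l=0}^m\omega_lg_l(t).$$

Solving (8) recursively shows that $\phi=By$ with $\|y\|\le N^C\|\phi\|$. Since $\|\phi\|^2=\omega^Ty$, the number $\zeta=\|\omega\|_\infty$ is at least $N^{-C}\|\phi\|$.

If $|\omega_l|\le\zeta/(2m+2)$ for all $0\le l\le m$, then $|\phi^Tv(t)|\ge\zeta/2$ everywhere. Otherwise fix an $l$ with $|\omega_l|>\zeta/(2m+2)$. The slope of $\phi^Tv(t)$ on a cell is

$$\omega_0+\sum_{j=1}^m2^j\sigma_j\omega_j,\qquad\sigma_j=\beta_1\cdots\beta_j,$$

and $\sigma$ runs through $\{\pm1\}^m$. Pair the cells by reversing $\sigma_l$ if $l\ge1$, and by reversing all of $\sigma$ if $l=0$. In each pair, one slope has absolute value at least $|\omega_l|$. That cell has an endpoint at which $|\phi^Tv|\ge|\omega_l|/(2N)$, and we take this endpoint as $t''$. Discarding the first and last cells leaves at least $N/2-2\ge N/4$.

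**Case 2.** $Y=U$. Subtract from $\phi$ the vector of $V$ that agrees with it on the first two coordinates and on the first coordinate of every pair. The result has norm at least $\|\phi\|$, because $\phi\perp V$. Let $\omega_0$ be its third coordinate and $\omega_l$ the second coordinate of its pair $l$. Then

$$\phi^Tu^k=-\omega_0+\sum_{l:\,\beta_l=-1}\lambda_l\omega_l. \tag{12}$$

Put $\zeta_l=4^{-l}|\omega_l|$. If $\zeta_0\ge4\sum_{l\ge1}\zeta_l$, then $|\phi^Tu^k|\ge\zeta_0/2\ge N^{-C}\|\phi\|$ for all $k$.

Otherwise choose $l\ge1$ to maximize $8^{-l}\zeta_l$. Then $\zeta_l\ge N^{-C}\|\phi\|$ and $\sum_{1\le j<l}\zeta_j\le\zeta_l/7$. Consider the patterns with $\beta_{l+1}=1$, or all patterns if $l=m$. For these, $\lambda_l\ge4^{-l}$.

Reversing $\beta_l$ leaves $\lambda_j$ unchanged for $j\ge l$. It therefore changes term $l$ of (12) by at least $\zeta_l$, leaves the later terms alone, and changes the earlier terms by at most $2\zeta_l/7$ in total. One of the two values of (12) consequently has absolute value at least $\zeta_l/3$. This gives at least $N/4$ cells. **Q.E.D.**

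The next lemma recovers the error from a balancing pair.

**Lemma 2.4** *Let $\kappa\ge1$ and $K=\kappa^{-1}P_Y+P_X$. Let $p$ be balanced by $(z,h)$, where $\|z\|\le\Gamma$ and $\|h\|\le1$. Consider the pair*

$$x_H=(\kappa+\Gamma)\mathbf 1,\quad x_J=0,\qquad w_H=-p,\quad w_J=0. \tag{13}$$

*Its error for the matrix $K$ is $\delta=\kappa h+z+\xi$, where*

$$\|P_X\xi\|\le\Gamma,\qquad\|P_Y\xi\|\le\sqrt\kappa\,\Gamma,\qquad\delta_J^T(z+h)_J\le\Gamma^2. \tag{14}$$

**Proof.** Put $\hat x=x+\kappa h+z$ and $\hat w=w+K(\kappa h+z)=w+h+z$. By (11),

$$\hat x_H\ge0,\quad\hat w_H=0,\quad\hat w_J=(z+h)_J\ge0,\quad\hat x_J=(\kappa-1)h_J+\hat w_J\ge0.$$

Each component of $\hat w_J$ is either zero or equal to the corresponding component of $z$. Hence $\hat x^T\hat w=\|\hat w_J\|^2\le\Gamma^2$.

Let $(\bar x,\bar w)$ be the solution pair and put $\xi=\bar x-\hat x$. Then

$$\xi^TK\xi+\bar x^T\hat w+\hat x^T\bar w=\hat x^T\hat w\le\Gamma^2.$$

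All three terms on the left are nonnegative, and $\bar x_J=\delta_J$. This gives (14). **Q.E.D.**

We can now prove the main result for positive definite problems.

**Theorem 2.2** *Let $W\ge27$, $n\ge8\log_2W$ and $\kappa\ge1$.*

1. *There is a symmetric positive definite matrix of order $n$ and condition number $\kappa$ for which every residual of complexity at most $W$ has distortion at least $\kappa/W^C$ in the Euclidean norm.*
2. *For the same matrix, every such residual has distortion at least $\sqrt\kappa/W^C$ in every norm.*
3. *There is a positive definite matrix of order $n$ and condition number $\kappa$ for which every such residual has distortion at least $\kappa/W^C$ in every norm.*

**Proof.** Let $m$ be the least integer with $N=2^m>4W$. Then $N\le8W$, $\Gamma\le W^C$ and $2(2m+3)\le n$. It suffices to construct matrices of norm one and order at most $2(2m+3)$. We may then append an identity block and set the added components of $x$ and $q$ to zero.

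Write $\Delta$ for the distortion, so that $\Delta\ge1$. Inserting $p(t)$ into (13) gives a quadratic curve of pairs. Since $N/4>W$, some cell satisfies the conclusions of both Lemmas 2.1 and 2.3. The errors $\delta',\delta''$ at its points $t',t''$ satisfy

$$\nu(\delta'')\le2\Delta\,\nu(\delta'), \tag{15}$$

provided that $\Delta$ is finite, as we may assume.

**Part 1.** Take $M=\kappa^{-1}P_U+P_V$ and $(X,Y)=(V,U)$, and let $\nu$ be Euclidean.

At $t'$ we have $h=0$, $z'_J\ge\mathbf 1/\Gamma$ and $\delta'_J\ge0$. By (14), $\|\delta'_J\|\le\Gamma^3$ and $\|P_V\delta'\|\le2\Gamma$. Thus $u=P_U\delta'$ has $\|u_J\|\le N^C$.

The coordinates in $H$ can be prescribed freely in $V$. By Lemma 2.2(c), some $z\in V$ has $z_H=u_H$ and $\|z\|\le N^C\|u_H\|$. From $z^Tu=0$ we get $\|u_H\|\le N^C\|u_J\|$. Therefore $\|\delta'\|\le N^C$.

At $t''$, (14) gives

$$\|\delta''\|\ge\|P_U\delta''\|\ge\kappa/\Gamma-\sqrt\kappa\,\Gamma.$$

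If $\kappa\ge4\Gamma^4$, this is at least $\kappa/(2\Gamma)$, and (15) proves the claim. If $\kappa<4\Gamma^4$, the claim follows from $\Delta\ge1$.

**Part 2.** Let $a$ and $b$ be the maxima of $\nu$ on the Euclidean un…8144 tokens truncated…it spheres of $U$ and $V$, respectively.

Suppose first that $b\le\sqrt\kappa\,a$, and use $(X,Y)=(V,U)$. At either point, (14) gives

$$\nu(z+\xi)\le2\Gamma b+\sqrt\kappa\,\Gamma a\le3\Gamma\sqrt\kappa\,a.$$

Consequently

$$\nu(\delta')\le3\Gamma\sqrt\kappa\,a,\qquad\nu(\delta'')\ge(\kappa/\Gamma-3\Gamma\sqrt\kappa)\,a.$$

By (15), $\sqrt\kappa\le3\Gamma^2(2\Delta+1)\le9\Gamma^2\Delta$.

Suppose next that $b>\sqrt\kappa\,a$. Put $K=P_U+\kappa^{-1}P_V$, so that $MK=\kappa^{-1}I$. By (7), if $(x,w)$ has error $\delta$ for $K$, then $(w,x/\kappa)$ has error $K\delta$ for $M$. This substitution turns $e$ into a residual for $K$ of the same type, with distortion $\Delta$ in the norm $\nu(K\,\cdot)$.

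The maxima of this norm on the unit spheres of $V$ and $U$ are $a'=b/\kappa$ and $b'=a$. Since $b'<\sqrt\kappa\,a'$, the preceding argument applies with $(X,Y)=(U,V)$.

**Part 3.** Put $K=\kappa^{-2}P_U+P_V$, $\theta=\sqrt{1-\kappa^{-2}}$ and

$$M=\begin{bmatrix}\kappa^{-1}I&\theta P_V\\-\theta P_V&\kappa^{-1}I\end{bmatrix}.$$

Then $\|M\|=1$ and $\mu=1/\kappa$. The injective map $L\delta=(\delta,\kappa\theta P_V\delta)$ satisfies $ML\delta=(\kappa K\delta,0)$. Hence, if $(x,w)$ has error $\delta$ for $K$, the pair

$$\big((x,R\mathbf 1),\ (\kappa w,0)\big) \tag{16}$$

has error $L\delta$ for $M$, provided that $R\ge\kappa\|\delta\|$.

The proof of Part 2 for $K$ uses only the endpoints and midpoints of cells on two curves. These points do not depend on the residual or the norm. Choose $R$ large enough for all of them. Substitute (16) into $e$ and apply that proof with the norm $\nu(L\,\cdot)$. Since $K$ has condition number $\kappa^2$, we obtain $\kappa\le9\Gamma^2\Delta$. **Q.E.D.**

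The same construction applies to linear inequalities. For nonsingular $A$, let $\rho(y,b)$ be the distance from $y$ to $\{y':Ay'\ge b\}$. Hoffman's residual [Hof52] satisfies

$$\|A\|^{-1}\|(b-Ay)_+\|\le\rho(y,b)\le\|A^{-1}\|\,\|(b-Ay)_+\|.$$

**Corollary 2.1** *Let $W,n,\kappa$ be as in Theorem 2.2. There is a matrix $A$ of order $n$ with $\|A\|\|A^{-1}\|=\kappa$ and the following property. If $e(y,b)$ has complexity at most $W$ and $\tau_1e\le\rho\le\tau_2e$ everywhere, with $\tau_1,\tau_2>0$, then $\tau_2/\tau_1\ge\kappa/W^C$.*

**Proof.** Choose $m$ as before. It suffices to treat the order $2m+3$. Let $\Sigma$ reverse the signs of the first and third coordinates, and put $A=\Sigma(\kappa^{-1}P_U+P_V)$. Use Lemma 2.3 with $(X,Y)=(V,U)$ and the Euclidean norm. Take $y=0$ and $b(t)=\Sigma(p(t),0)$.

At $t'$, the vector $z'$ is feasible, so $\rho\le\Gamma$. At $t''$, we have $\Sigma h\ge0$ by (10). Multiplying $Ay'\ge b(t'')$ by this vector and using (11) gives

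$$\kappa^{-1}h^Ty'\ge h_H^Tp(t'')=h^T(z''+h)=\|h\|^2.$$

Thus $\rho\ge\kappa/\Gamma$ at $t''$. On a cell that also satisfies (4), we obtain $\tau_2/\tau_1\ge\kappa/(2\Gamma^2)$. **Q.E.D.**

## 3 Comparisons with Known Residuals and Iterations

We first check that the natural residual attains the powers of $\kappa$ in Theorem 2.2. The argument is the standard one of [Pang87]. For $\gamma>0$, put $r_\gamma=\|\min\{x,\gamma w\}\|$.

**Theorem 3.1** *Let $M$ be positive definite. For $\gamma=1/\|M\|$,*

$$\tfrac12r_\gamma\le\|\delta\|\le2\kappa\,r_\gamma, \tag{17}$$

*so the Euclidean distortion is at most $4\kappa$. If $M$ is also symmetric and $\gamma=(\mu\|M\|)^{-1/2}$, the distortion of $r_\gamma$ in the norm $(\delta^TM\delta)^{1/2}$ is at most $4\sqrt\kappa$.*

**Proof.** Let $z=\min\{x,\gamma w\}$. The vectors $x-z$ and $\gamma w-z$ are nonnegative and complementary. Comparing them with the solution gives $(\delta+z)^T(\gamma M\delta+z)\le0$. Hence

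$$\gamma\,\delta^TM\delta+r_\gamma^2\le r_\gamma\,\|(I+\gamma M)\delta\|. \tag{18}$$

For the first choice of $\gamma$, we have $\|(I+\gamma M)\delta\|\le2\|\delta\|$, and (17) follows.

For the second, the eigenvalues of $\gamma M$ lie in $[\kappa^{-1/2},\kappa^{1/2}]$. Therefore $\|(I+\gamma M)\delta\|^2\le4\sqrt\kappa\,\gamma\,\delta^TM\delta$. By (18), each of $r_\gamma$ and $(\gamma\,\delta^TM\delta)^{1/2}$ is at most $2\kappa^{1/4}$ times the other. **Q.E.D.**

The step length of a contractive iteration is a residual, so Theorem 2.2 also limits iterative methods. We allow a state that is larger than $x$, for example one containing multipliers or earlier iterates.

**Definition 3.1** *Let $M$ be positive definite. An **iteration** of type $(D,S,d)$ is a map $T:\mathbb R^k\times\mathbb R^n\to\mathbb R^k$, with $k\le S$, defined by a test scheme of that type. At each leaf, its components are polynomials divided by a common nonvanishing polynomial, all of degree at most $d$.*

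*It has **contraction factor** $\rho<1$ if there are a norm $\nu$, an injective matrix $A$ and a matrix $F$, independent of $q$, such that*

$$\nu(T(z,q)-\bar z(q))\le\rho\,\nu(z-\bar z(q))\quad\text{for all }z,q,\qquad\text{where }\bar z(q)=A\bar x(q)+Fq.$$

**Theorem 3.2** *Let $W=(3Sd)^{D+3}$, $n\ge24\log_2W$ and $\kappa\ge1$. There is a symmetric positive definite matrix of order $n$ and condition number $\kappa$ for which every contraction factor of every iteration of type $(D,S,d)$ satisfies*

$$\rho\ge1-W^C/\sqrt\kappa.$$

*There is also a positive definite matrix of the same order and condition number for which $\rho\ge1-W^C/\kappa$.*

**Proof.** Take the matrices of Theorem 2.2 with $W^3$ in place of $W$. An Auerbach basis for $\nu$ gives a matrix $G$ with $\|Gz\|_\infty\le\nu(z)\le k\|Gz\|_\infty$. Define

$$e(x,q)=\|G(z-T(z,q))\|_\infty,\qquad z=Ax+Fq.$$

This function has type $(D,S+1,d+1)$, and hence complexity at most $W^3$. The triangle inequality gives

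$$(1-\rho)\,\nu(A\delta)\le\nu(z-T(z,q))\le(1+\rho)\,\nu(A\delta).$$

Thus $e$ has distortion at most $2k/(1-\rho)$ in the norm $\nu(A\,\cdot)$. Since $k\le W$, Parts 2 and 3 of Theorem 2.2 give the result. **Q.E.D.**

**Remark 3.1** Both powers of $\kappa$ are attained by the Peaceman–Rachford iteration [LiM79]

$$T(z,q)=\big|(I-\gamma M)(I+\gamma M)^{-1}(z-\gamma q)-\gamma q\big|.$$

It has type $(1,n,1)$ and fixed point $(I+\gamma M)\bar x(q)+\gamma q$. Its Euclidean contraction factor is at most $\|(I-\gamma M)(I+\gamma M)^{-1}\|$. For the two choices of $\gamma$ in Theorem 3.1, this is at most $\sqrt{(\kappa-1)/(\kappa+1)}$ and $(\sqrt\kappa-1)/(\sqrt\kappa+1)$, respectively ([Gis17], [GiB17]).

Finally, we show that the dependence on $W$ in Section 2 has the right form. The residuals constructed for this purpose are not meant to be practical.

**Theorem 3.3**

1. *For every $M$ there is a residual of type $(1,8^n,1)$ that is bounded above and below by positive multiples of $\operatorname{dist}(x,\bar X(q))$ whenever $\bar X(q)\neq\emptyset$. For positive definite $M$, the distance itself has this type.*
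2. *If $M$ is positive definite, $S\ge4n^2$ and $D\ge3$, there is a residual of type $(D,S,1)$ with Euclidean distortion at most $1+16\kappa/S^{(D-2)/4}$.*

**Proof. Part 1.** The solution set is the union, over $\alpha\subset\{1,\dots,n\}$, of the polyhedra

$$\{x:\ x\ge0,\ w\ge0,\ x_{\alpha^c}=0,\ w_\alpha=0\}.$$

Each is nonempty exactly when $q$ lies in a cone with $n$ generators. This cone is described by at most $2^n$ inequalities and $n$ equations. One round of at most $8^n$ tests therefore determines the nonempty polyhedra and the signs of $x$ and $w$. Take the minimum of

$$\|(-x,-w)_+\|+\|x_{\alpha^c}\|+\|w_\alpha\|$$

over the nonempty polyhedra, and take zero if there are none. Hoffman's theorem [Hof52] bounds the distance to a nonempty polyhedron by a constant, depending only on its constraint matrix, times the constraint violation. This gives one inequality, and Lipschitz continuity gives the other. For positive definite $M$, the same tests determine $\bar x(q)$ as a linear function of $q$.

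**Part 2.** Scale so that $\|M\|=1$. Put $z=(x,w)$ and $\varrho=\|\min\{x,w\}\|_\infty$. The $4n^2$ signs of the forms $z_i$ and $z_i\pm z_j$, $i<j$, determine $\varrho$ as a linear form. If $\varrho=0$, set $e=0$.

Otherwise let $g=\lfloor S^{(D-1)/4}/2\rfloor\ge1$. In each remaining round, devote $\lfloor S/(2n)\rfloor$ tests to each coordinate. Since

$$\big(\lfloor S/(2n)\rfloor+1\big)^{D-1}\ge S^{(D-1)/2}\ge2g^2+2,$$

these tests suffice to locate each $z_j/\varrho$ among the thresholds $i/g$, $|i|\le g^2$. At a leaf, let $e$ be $\varrho$ times the infimum of $\|\delta\|/\varrho$ over that leaf.

Take two pairs $z,z'$ at the same leaf, with errors $\delta,\delta'$, and scale each so that $\varrho=1$. Corresponding coordinates either differ by at most $1/g$ or both exceed $g$. By (17), both errors have norms between $1/2$ and $2\kappa\sqrt n$.

If $\|\delta\|\ge g$, then $\|\delta'\|\le(2\kappa\sqrt n/g)\|\delta\|$. If $\|\delta\|<g$, coordinates exceeding $g$ remain positive after $(\delta,M\delta)$ is added. It follows that

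$$\|\min\{x'+\delta,\ w'+M\delta\}\|_\infty\le1/g,$$

and (17) gives $\|\delta'-\delta\|\le2\kappa\sqrt n/g$. In either case,

$$\|\delta'\|\le(1+4\kappa\sqrt n/g)\|\delta\|.$$

The claim follows from $g\ge S^{(D-1)/4}/4$ and $\sqrt n\le S^{1/4}$. **Q.E.D.**

Theorem 2.1 and Part 1 together determine the cost, in this model, of a two-sided global error bound for the worst matrix of order $n$. The least possible value of $\log W$ is $\Theta(n)$.

## 4 Conclusion

Table 1 sets the lower bounds beside what the classical residuals achieve. Each lower bound holds for a suitable matrix of each order $n\ge8\log_2W$, against all residuals of complexity at most $W$. The first row concerns the factor by which a global error bound overestimates the distance. The other rows concern distortion. Here pd stands for positive definite.

**Table 1.** Accuracy of Residuals of Complexity at Most $W$

| Problem | Norm of the error | Residual | Achieved | Lower bound |
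|---|---|---|---|---|
| symmetric indefinite | Euclidean | $(1+\lVert x\rVert)r$ | $O(1+\lVert x\rVert)$ | $c\lVert x\rVert$ along a sequence |
| symmetric pd | Euclidean | $r_\gamma$ | $4\kappa$ | $\kappa/W^C$ |
| symmetric pd | freely chosen | $r_\gamma$ | $4\sqrt\kappa$ | $\sqrt\kappa/W^C$ |
| pd | freely chosen | $r_\gamma$ | $4\kappa$ | $\kappa/W^C$ |
| $Ay\ge b$, $A$ nonsingular | Euclidean | $\lVert(b-Ay)_+\rVert$ | $\kappa$ | $\kappa/W^C$ |

Within this class, the residuals in the table have the best possible worst-case dependence on $\|x\|$ and on $\kappa$. With polynomially many tests of polynomial degree in each round, lowering any of these exponents requires $\Omega(n/\log n)$ successive rounds. Whether the same conclusions hold when square roots may be used freely inside the tests remains open.

## References

[BeN01] A. Ben-Tal & A. Nemirovski: "On polyhedral approximations of the second-order cone", Mathematics of Operations Research 26, 2001, 193-205.

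[ChX06] X. Chen & S. Xiang: "Computation of error bounds for P-matrix linear complementarity problems", Mathematical Programming 106, 2006, 513-525.

[Chu89] S. J. Chung: "NP-completeness of the linear complementarity problem", Journal of Optimization Theory and Applications 60, 1989, 393-399.

[CoPS92] R. W. Cottle, J.-S. Pang & R. E. Stone: "*The Linear Complementarity Problem*", Academic Press, 1992.

[GiB17] P. Giselsson & S. Boyd: "Linear convergence and metric selection for Douglas-Rachford splitting and ADMM", IEEE Transactions on Automatic Control 62, 2017, 532-544.

[Gis17] P. Giselsson: "Tight global linear convergence rate bounds for Douglas-Rachford splitting", Journal of Fixed Point Theory and Applications 19, 2017, 2241-2270.

[Hof52] A. J. Hoffman: "On approximate solutions of systems of linear inequalities", Journal of Research of the National Bureau of Standards 49, 1952, 263-265.

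[LiM79] P.-L. Lions & B. Mercier: "Splitting algorithms for the sum of two nonlinear operators", SIAM Journal on Numerical Analysis 16, 1979, 964-979.

[LuT92] Z.-Q. Luo & P. Tseng: "Error bound and convergence analysis of matrix splitting algorithms for the affine variational inequality problem", SIAM Journal on Optimization 2, 1992, 43-54.

[MaPa90] R. Mathias & J.-S. Pang: "Error bounds for the linear complementarity problem with a P-matrix", Linear Algebra and Its Applications 132, 1990, 123-136.

[MaR93] O. L. Mangasarian & J. Ren: "New error bounds for the linear complementarity problem", Computer Sciences Technical Report 1156, University of Wisconsin, Madison, 1993.

[Mul99] K. Mulmuley: "Lower bounds in a parallel model without bit operations", SIAM Journal on Computing 28, 1999, 1460-1509.

[Mur80] K. G. Murty: "Computational complexity of parametric linear programming", Mathematical Programming 19, 1980, 213-219.

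[NeY83] A. S. Nemirovsky & D. B. Yudin: "*Problem Complexity and Method Efficiency in Optimization*", Wiley, 1983.

[Pang87] J.-S. Pang: "A posteriori error bounds for the linearly-constrained variational inequality problem", Mathematics of Operations Research 12, 1987, 474-484.

[Rob81] S. M. Robinson: "Some continuity properties of polyhedral multifunctions", Mathematical Programming Study 14, 1981, 206-214.

[Tel16] M. Telgarsky: "Benefits of depth in neural networks", Proceedings of the 29th Conference on Learning Theory, 2016, 1517-1539.

[Yar17] D. Yarotsky: "Error bounds for approximations with deep ReLU networks", Neural Networks 94, 2017, 103-114.
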